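# Global Stabilization by Gain Scheduling for Parabolic PDEs with Strict-Feedback Nonlinear Recirculation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gain scheduling (GS) has so far given local guarantees for nonlinear PDEs. We show that it is global for a class of parabolic PDEs whose nonlinearities grow arbitrarily fast. The plant is a 1-D reaction–advection–diffusion equation with positive diffusion, a known linear part, and one boundary input. Its uncertain, locally Lipschitz nonlinearity is of *strict-feedback* type: on each cell of a finite mesh, it is bounded by a function of the state between that cell and the uncontrolled end.

Given the growth bound, we construct a time-invariant, finite-memory GS controller with finitely many point sensors. It achieves global asymptotic stability, any prescribed exponential rate, and input-to-state stability with respect to sensor and actuator errors. Neural operator approximations of its kernels retain these properties semiglobally. A time-varying schedule gives exponential convergence without knowledge of the growth bound.

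The structure cannot be dispensed with. Suppose the nonlinearity at $x$ may depend on the state on $[0,\theta(x)]$, where $\theta(x)\le x$ is continuous and nondecreasing. All such plants are semiglobally stabilizable if and only if $\theta(x)<x$ on $(0,1]$. Without diffusion, quadratic recirculation already defeats every controller.

## I. Introduction

**Goals and results.** Lamarque, Bhan, Vazquez and Krstic [1] stabilize the transport PDE $u_t=u_x+\beta(x,u(0,t))u(0,t)$ by scheduling a backstepping kernel on the outlet value $u(0,t)$. Their result is local. They attribute this to the slow-variation premise of GS, and they point to blow-up theorems as a general barrier to global results. They leave aside scheduling variables that are functions of space.

We ask which recirculating nonlinearities can be stabilized globally, and whether GS can do it. For ODEs, backstepping handles strict-feedback nonlinearities of any growth, even uncertain ones [2], [3]. We prove a parabolic counterpart and identify where it stops. In particular, once any positive diffusion is added to the plant of [1], the law

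$$U(t)=\int_0^{\tau_0}k\big(s,u(0,t-s)\big)\,u(0,t-s)\,ds$$

is globally stabilizing for a suitable kernel $k$, however fast $\beta$ grows.

**Gain scheduling.** The ODE theory is surveyed in [4]. For nonlinear PDEs, GS was introduced in an explicit example [5] and developed in [1]. The event-triggered design [6] concerns linear time-varying plants.

**Boundary stabilization of nonlinear PDEs.** The Volterra series designs for parabolic [7] and hyperbolic [8] plants require a known nonlinearity and give local stability. The global feedback designs we know of need either linear growth with a restricted coefficient [9]–[11] or a dissipative superlinear term [12]. For some pointwise nonlinearities of growth $|u|\log^p|u|$, $p>2$, no control prevents blow-up [13]. Open-loop global controllability is known for particular pointwise nonlinearities; see [14] and the recent [15].

Our design draws on several earlier ideas:

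- The kernel is the Gevrey series of flatness-based motion planning [16], [17].
- Approximate inversion of a minimum-phase plant goes back to [18].
- Subtracting an auxiliary profile to offset a nonlocal term appears in [9].
- The stage-by-stage choice of gains follows robust ODE backstepping [2], [3].
- The schedule of Sec. VIII is a funnel gain [19], used in cascade as in [20].
- The blow-up proof uses localized test functions, as in [13].

**Learning approximations.** Neural operator (NO) kernels with stability guarantees were introduced in [21] and used for GS in [1], where the error in $k_\nu$ must also be small. Here a uniform bound on the kernel error suffices.

**Paper outline.** Sec. II gives the design, Sec. III the kernel, and Sec. IV its approximation. Sec. V states the main results. Sec. VI analyzes the target system, and Sec. VII returns to the plant. Sec. VIII treats an unknown growth bound. Sec. IX proves the characterization and shows that diffusion is needed.

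**Contributions.** To our knowledge, Theorem 1 is the first global boundary feedback result for a general class of parabolic PDEs with distributed nonlinearities of unrestricted growth and sign. Theorem 2 determines exactly which continuous, spatially causal dependence patterns allow unrestricted growth.

The results have limits. Pointwise nonlinearities, and Volterra kernels that reach the diagonal, are not covered by the positive results. The controller is dynamic, unlike that of [1]. Its gains are very large, and we report no simulations.

**Notation.** We write $\|u\|_a=\max_{[0,a]}|u|$, $\|u\|=\|u\|_1$, and $u(t)=u(\cdot,t)$. A source $g(t)\delta_\xi$ stands for the flux condition $-\varepsilon[u_x]_\xi=g$, where $[u_x]_\xi=u_x(\xi^+)-u_x(\xi^-)$ and $u_x(0^-):=0$. Thus the condition at $x=0$ is homogeneous Neumann unless a source $\delta_0$ is displayed. Solutions are mild solutions, bounded on compact time intervals and continuous except possibly at $(x,t)=(1,0)$.

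## II. Gain-Scheduled Design for a Parabolic PDE with Strict-Feedback Recirculation

Consider

$$u_t=\mathcal Lu+F(t,u(t)),\qquad -\varepsilon u_x(0,t)=f(t,u(t)),\qquad u(1,t)=U(t),\tag{1}$$

with $u(\cdot,0)=u_0\in C[0,1]$. The operator $\mathcal L=\varepsilon\partial_x^2+b(x)\partial_x+\lambda(x)$ is known, with $\varepsilon>0$ and $b,\lambda\in C^1[0,1]$. The maps $F$ and $f$ send $\mathbb R_+\times C[0,1]$ to $L^\infty(0,1)$ and $\mathbb R$, respectively. They are continuous, Lipschitz in $u$ on bounded sets, and unknown to the controller.

**Assumption 1** *[Strict feedback].* There are nodes $0=x_0<\dots<x_N=1$ and a nondecreasing, locally Lipschitz $\rho:\mathbb R_+\to\mathbb R_+$ such that

$$|F(t,u)(x)|\le\rho(\|u\|_{x_j})\|u\|_{x_j}\quad\text{for a.e. }x\in I_j:=(x_j,x_{j+1}),\tag{2}$$

$$|f(t,u)|\le\rho(|u(0)|)\,|u(0)|.\tag{3}$$

The recirculation $\beta(x,u(0))u(0)$ satisfies this with $N=1$.

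More generally, let $\delta>0$, and suppose that $F(u)(x)$ depends only on $u|_{[0,(x-\delta)_+]}$ and that $F(0)=0$. Then (2) holds on any mesh of width at most $\delta$, because on $I_j$ one may replace $u$ by $u(\min\{\cdot,x_j\})$. Examples are $e^{u((x-\delta)_+)}-1$ and Volterra polynomials whose bounded kernels vanish within distance $\delta$ of the diagonal.

**Assumption 2** *[Decay rate].* The number $\mu>0$ is smaller than the first Dirichlet eigenvalue of $-\mathcal L$ on each $I_j$.

Assumption 1 survives refinement of the mesh, so any $\mu$ is admissible after adding nodes.

The design rests on one observation. Seen from the left of $x_i$, the boundary input can imitate a point actuator at $x_i$ exactly, provided the actuator's signal is smooth enough. We therefore apply a scheduled proportional feedback at each node, and smooth it over a time that shrinks as the gain grows.

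Let $h(s)=c\exp(-(s(1-s))^{-2})$ on $(0,1)$ and $h=0$ elsewhere, with $\int h=1$. This is a Gevrey function of order $3/2$: $|h^{(n)}|\le A^{n+1}(n!)^{3/2}$ for some $A$. For a gain $\kappa\ge1$ put

$$\tau=\tau_0\kappa^{-4},\qquad h_\tau(s)=\tau^{-1}h(s/\tau).$$

The constant $\tau_0\le\min\{1,1/\mu\}$ is fixed in Lemma 3. For $0\le i<N$, the kernel $K_i(x,s;\kappa)$ solves

$$\partial_sK_i=\mathcal LK_i+\kappa h_\tau(s)\delta_{x_i},\qquad K_i=0\ \text{ if }x\le x_i\text{ or }s\notin(0,\tau).\tag{4}$$

Given locally Lipschitz schedules $S_i:\mathbb R_+\to[1,\infty)$, let $k_{ij}(s,\nu)=K_i(x_j,s;S_i(|\nu|))$. The controller is

$$z_j(t)=u(x_j,t)+d_j(t)-\sum_{i<j}\int_0^{\tau_0}k_{ij}\big(s,z_i(t-s)\big)z_i(t-s)\,ds,\qquad 0\le j<N,\tag{5}$$

$$U(t)=d_N(t)+\sum_{i<N}\int_0^{\tau_0}k_{iN}\big(s,z_i(t-s)\big)z_i(t-s)\,ds.\tag{6}$$

Here $z_i(t)=0$ for $t<0$, and the $d_j$ are continuous sensor and actuator errors.

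To obtain the target system, write $\kappa_i(t)=S_i(|z_i(t)|)$ and $\tau_i(t)=\tau_0\kappa_i(t)^{-4}$, and define

$$r(x,t)=\sum_i\int_0^tK_i(x,t-s;\kappa_i(s))z_i(s)\,ds,\qquad \sigma_i(t)=\int_0^t\kappa_i(s)z_i(s)h_{\tau_i(s)}(t-s)\,ds.\tag{7}$$

By (4), $r_t=\mathcal Lr+\sum_i\sigma_i\delta_{x_i}$ and $r(\cdot,0)=0$. Hence $v=u-r$ satisfies $v(\cdot,0)=u_0$ and

$$v_t=\mathcal Lv+F+f\delta_0-\sum_j\sigma_j\delta_{x_j},\qquad v(1,t)=d_N,\qquad z_j=v(x_j,t)+d_j.\tag{8}$$

In (8), actuators and sensors are collocated. The transformation is triangular: on $[0,x_{j+1}]$, the function $r$ involves only $z_0,\dots,z_j$. No time derivative of a gain appears, so no slow-variation hypothesis is needed.

## III. Existence and Regularity of the Gain-Schedulable Kernel

**Lemma 1** *[Existence and bound for the kernel].* Problem (4) has a solution that is continuous, smooth in $(s,\kappa)$, and $C^2$ in $x$ on $[x_i,1]$. There is a smooth increasing function $\Gamma\ge1$ with $|K_i(x,s;\kappa)|\le\Gamma(\kappa)$.

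*Proof.* Let $\phi(x,\xi)$ solve $\mathcal L_x\phi=0$ with $\phi(\xi,\xi)=0$ and $\varepsilon\phi_x(\xi,\xi)=1$. Choose $B$ with $|\phi_x|\le B$, so that $|\phi|\le B(x-\xi)$ for $x\ge\xi$. For $x\ge x_i$ define

$$\phi_{i,0}(x)=\phi(x,x_i),\qquad \phi_{i,n}(x)=\int_{x_i}^x\phi(x,\xi)\phi_{i,n-1}(\xi)\,d\xi,$$

and extend these functions by zero to the left. For $n\ge1$ we have $\mathcal L\phi_{i,n}=\phi_{i,n-1}$, with zero Cauchy data at $x_i$. By induction,

$$|\phi_{i,n}|\le B^{n+1}\frac{(x-x_i)^{2n+1}}{(2n+1)!},\qquad |\phi'_{i,n}|\le\frac{B^{n+1}}{(2n)!}.$$

Set

$$K_i(x,s;\kappa)=-\kappa\sum_{n\ge0}\phi_{i,n}(x)\,h_\tau^{(n)}(s).$$

Since $(2n)!\ge(n!)^2$, this series is dominated by

$$\Gamma(\kappa):=1+\kappa\sum_{n\ge0}\frac{(AB\kappa^4/\tau_0)^{n+1}}{\sqrt{n!}}<\infty.$$

A derivative in $s$ or $\kappa$ multiplies the bound on the $n$th term by at most a polynomial in $n$, locally uniformly in $\kappa$. The second $x$-derivatives are bounded through the ODE for $\phi_{i,n}$. Termwise differentiation is therefore valid. It gives $\partial_sK_i=\mathcal LK_i$ for $x>x_i$, and $-\varepsilon\partial_xK_i(x_i^+)=\kappa h_\tau$. ∎

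## IV. Neural Operators Approximate the Scheduled Kernel

Fix $B_\nu>0$. We call $\hat k_{ij}$ *admissible approximations* if they are continuous, Lipschitz in $\nu$, and

$$|\hat k_{ij}(s,\nu)-k_{ij}(s,\nu)|\le\frac1{72N}\qquad\text{on }[0,\tau_0]\times[-B_\nu,B_\nu].\tag{9}$$

We extend them to all $\nu$ by clipping $\nu$.

The DeepONet theorem [22], [23] states the following. A continuous operator from a compact subset of $C(X)$ to $C(Y)$, with $X,Y$ compact in Euclidean spaces, is uniformly approximable by DeepONets with $\tanh$ activation. By Lemma 1, the operator $S_i|_{[0,B_\nu]}\mapsto k_{ij}$ is continuous. So one DeepONet for each pair $(i,j)$ provides admissible approximations for a whole compact family of schedules.

Using $\hat k_{ij}$ in (5), (6) is the same as using $k_{ij}$ with additional errors in the $d_j$. While all $|z_i|\le B_\nu$, these additional errors are bounded by

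$$\frac1{72N}\sum_i\int_{t-\tau_0}^t|z_i(s)|\,ds.\tag{10}$$

Thus (7), (8) remain valid, with $d_j$ denoting the total error.

Let $p(x)=\exp\int_0^x(b/\varepsilon)$ and

$$\mathcal L_0=\mathcal L-\lambda-\mu-1=\varepsilon p^{-1}\partial_x(p\,\partial_x)-\mu-1,$$

with a Neumann condition at $0$ and a Dirichlet condition at $1$. This regular Sturm–Liouville operator has uniformly bounded normalized eigenfunctions. Its eigenvalues are $-\mu-1-\gamma_n$, with $cn^2\le\gamma_n\le Cn^2$ for $n\ge1$. The eigenfunction expansion of its Green's function therefore gives

$$|G(x,\xi,t)|\le Ct^{-1/2}e^{-(\mu+1)t},\qquad |G_t(x,\xi,t)|\le Ct^{-3/2}e^{-(\mu+1)t}.\tag{11}$$

Let $\mathcal Bd$ be the solution of $q_t=\mathcal L_0q$ with $q(1,t)=d(t)$ and zero initial value. By the maximum principle,

$$\|\mathcal Bd(t)\|\le\sup_{s\le t}e^{-\mu(t-s)}|d(s)|.\tag{12}$$

**Lemma 2** *[Well-posedness].* With exact or admissible kernels, the closed loop has a unique maximal solution. It continues as long as $u$, the $z_j$, and the $\kappa_j$ stay bounded. The same holds, with exact kernels, if $\kappa_j\ge1$ is a locally Lipschitz function of $(t,z_j)$ on a relatively open set that contains the initial point, and tends to infinity at the boundary of that set.

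*Proof.* The mild form of (8) is

$$v(t)=e^{t\mathcal L_0}u_0+\int_0^tG(t-s)\Big[(\lambda+\mu+1)v+F+f\delta_0-\sum_j\sigma_j\delta_{x_j}\Big](s)\,ds+\mathcal Bd_N(t),$$

where $F$ and $f$ are evaluated at $u=v+r$. Substitute this formula into $z_j=v(x_j,\cdot)+d_j$.

The quantities $r$ and $\sigma_j$, and the approximation errors, are Volterra integrals of $z$ with locally Lipschitz integrands. By (11) and (12), the resulting map on $(v,z)$ has Lipschitz constant $O(\sqrt T)$ in the supremum norm on a time interval of length $T$, locally in $(v,z)$. The contraction principle gives local existence and uniqueness.

If $u$, $z$ and $\kappa$ are bounded up to a finite time, the integrals extend continuously to that time, and the contraction argument restarts there. ∎

## V. Main Results: Globally Stabilizing Gain-Scheduling Feedback

Let $\Lambda=\|\lambda\|+\mu+1$, and let $C_1\ge1$ be the constant of Lemma 4. The constants $\tau_0$ and $C_1$ depend only on $\mathcal L$, $\mu$ and the nodes. Starting from $m_0=2$, define functions of $E\ge0$ recursively by

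$$\begin{aligned}
\ell_j(E)&=3+\Lambda+m_j(E)\,\rho\big(Em_j(E)\big),\\
S_j(E)&=4(C_1+1)\,\ell_j(4E),\\
m_{j+1}(E)&=m_j(E)+1+C_1\ell_j(E)+3\sum_{i\le j}\Gamma\big(S_i(E)\big).
\end{aligned}\tag{13}$$

They are locally Lipschitz, at least $1$, and nondecreasing in $E$ and in $j$.

**Theorem 1** *[Global stabilization by gain scheduling].* Let Assumptions 1 and 2 hold, and use the schedules (13). There is $\alpha\in\mathcal K_\infty$, depending only on $\mathcal L$, $\mu$, the nodes and $\rho$, with $\alpha(R)=O(R)$ as $R\to0$, such that the following holds. Let $R>0$ and $\bar d\ge0$, and suppose that

$$\|u_0\|\le R,\qquad |d_j(t)|\le\max\{Re^{-\mu t},\bar d\}\quad(0\le j\le N).$$

(a) The solution of (1), (5), (6) exists for all $t\ge0$ and satisfies

$$\|u(t)\|+\max_j|z_j(t)|\le\max\{\alpha(R)e^{-\mu t},\alpha(\bar d)\},\qquad |u(0,t)|\le16\max\{R,\bar d\}.\tag{14}$$

(b) The same holds with any admissible approximate kernels for which $B_\nu\ge24\max\{R,\bar d\}$.

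The outlet overshoot in (14) does not depend on the nonlinearity. The tolerance (9) depends only on $N$.

**Corollary 1** *[Outlet recirculation].* Let $\varepsilon>0$ and $0<\mu<\varepsilon\pi^2+1/(4\varepsilon)$. Let $\beta$ be continuous and locally Lipschitz in its second argument, uniformly in $x$. Then the plant

$$u_t=\varepsilon u_{xx}+u_x+\beta(x,u(0,t))u(0,t),\qquad u_x(0,t)=0,\qquad u(1,t)=U(t)\tag{15}$$

is globally stabilized by $U(t)=\int_0^{\tau_0}k_{01}(s,u(0,t-s))u(0,t-s)\,ds$, with $\|u(t)\|\le\alpha(\|u_0\|)e^{-\mu t}$.

This is the case $N=1$. The bound on $\mu$ is the first Dirichlet eigenvalue of $-\varepsilon\partial_x^2-\partial_x$ on $(0,1)$.

Next let $\theta:[0,1]\to[0,1]$ be continuous and nondecreasing, with $\theta(x)\le x$. Let $\mathcal F(\theta,\rho)$ be the class of pairs $(F,f)$ that satisfy (3) and

$$|F(t,u)(x)|\le\rho(\|u\|_{\theta(x)})\|u\|_{\theta(x)}\quad\text{for a.e. }x.$$

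**Theorem 2** *[Which dependence patterns are stabilizable].*

(a) Suppose $\theta(x)<x$ on $(0,1]$. For all $\rho$, $\mu>0$ and $R>0$, there are a time-invariant GS controller with finitely many point sensors and a constant $M$ such that, in the absence of sensor and actuator errors,

$$\|u(t)\|\le M\|u_0\|e^{-\mu t}\qquad\text{whenever }(F,f)\in\mathcal F(\theta,\rho)\text{ and }\|u_0\|\le R.$$

If $\theta$ also vanishes near $0$, then Assumption 1 holds on a suitable mesh, and the stabilization is global.

(b) Suppose $\theta(x^*)=x^*$ for some $x^*\in(0,1]$. Then there are $\rho$, a time-invariant pair $(F,0)\in\mathcal F(\theta,\rho)$, and a constant initial state for which no input yields a bounded solution on $0\le t\le1$.

A single point of contact with the diagonal, away from the outlet, is therefore enough to destroy stabilizability. Theorem 1 is proved in Secs. VI and VII, and Theorem 2 in Sec. IX.

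## VI. Barrier Analysis of the Perturbed Target System

We first replace the smoothed feedback $\sigma_j$ in (8) by the instantaneous feedback $\kappa_jz_j$. The point is that the resulting error is small however large the gains are, and however fast they vary.

Let

$$z^*(t)=\max_j\sup_{s\le t}e^{-\mu(t-s)}|z_j(s)|.$$

For a threshold $\bar\kappa\ge1$, split $\sigma_j=\sigma_j^{\rm hi}+\sigma_j^{\rm lo}$ by restricting its integral in (7) to the sets $\{\kappa_j(s)\ge\bar\kappa\}$ and $\{\kappa_j(s)<\bar\kappa\}$. Since $\tau_0\le1$ and $e^{\mu\tau_0}<3$,

$$|\sigma_j^{\rm lo}(t)|\le3A\bar\kappa^5z^*(t).\tag{16}$$

**Lemma 3** *[Smoothing error].* There is $\tau_0$, depending only on $\mathcal L$, $\mu$ and $N$, with the following property. For every $\bar\kappa\ge1$, one can write $v=w+q$ with

$$\|q(t)\|\le\tfrac1{12}\bar\kappa^{-1/3}z^*(t)+\sup_{s\le t}e^{-\mu(t-s)}|d_N(s)|,\tag{17}$$

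$$w_t=\mathcal Lw+g+\sum_jg_j\delta_{x_j},\qquad w(1,t)=0,\qquad w(\cdot,0)=u_0,\tag{18}$$

where

$$g=F+(\lambda+\mu+1)q,\qquad g_j=-\kappa_jz_j\mathbf 1_{\{\kappa_j\ge\bar\kappa\}}-\sigma_j^{\rm lo}+f\,\mathbf 1_{\{j=0\}}.$$

*Proof.* Let $q=q_1+\mathcal Bd_N$, where $q_1$ has zero initial and boundary data and solves

$$\partial_tq_1=\mathcal L_0q_1+\sum_j\big(\kappa_jz_j\mathbf 1_{\{\kappa_j\ge\bar\kappa\}}-\sigma_j^{\rm hi}\big)\delta_{x_j}.$$

Subtracting from (8) gives (18).

Put $\tilde G_\tau=G-G*h_\tau$, with convolution in time. By Fubini's theorem,

$$q_1(x,t)=\sum_j\int_0^t\mathbf 1_{\{\kappa_j(s)\ge\bar\kappa\}}\,\kappa_j(s)z_j(s)\,\tilde G_{\tau_j(s)}(x,x_j,t-s)\,ds.$$

Let $\tau\le1$. For $t\le2\tau$, (11) gives $|\tilde G_\tau|\le Ct^{-1/2}+C\tau^{-1}t^{1/2}\le Ct^{-1/2}$. For $t\ge2\tau$,

$$|\tilde G_\tau(t)|\le\int_0^\tau|G(t)-G(t-s)|\,h_\tau(s)\,ds\le C\tau t^{-3/2}e^{-(\mu+1)t}.$$

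In both cases,

$$|\tilde G_\tau(t)|\le C\tau^{1/3}t^{-5/6}e^{-(\mu+1)t}.$$

Now $\kappa_j\tau_j^{1/3}=(\tau_0/\kappa_j)^{1/3}$, and $t^{-5/6}e^{-t}$ is integrable. Hence

$$|q_1(x,t)|\le C_0(\tau_0/\bar\kappa)^{1/3}z^*(t),$$

with $C_0$ independent of $\tau_0$. Choose $\tau_0\le\min\{1,1/\mu\}$ with $C_0\tau_0^{1/3}\le1/12$, and use (12). ∎

The next lemma shows that a large gain pins the value at a node, whatever the size of the sources around it. Let $J_j=[x_{j-1},x_{j+1}]$ for $1\le j<N$, and $J_0=[0,x_1]$. Let $\chi_j(x)=|x-x_j|/\min_i|I_i|$.

**Lemma 4** *[Barriers].* There is $C_1\ge1$ with the following properties. Let $w$ solve (18) on $[0,T]$ with bounded sources. Let $D>0$, and let $\omega(t)$ be a positive multiple of $e^{-\mu t}$.

(a) Suppose $|g|\le D\omega$ on $I_j$, and $|w|\le D\omega$ on the parabolic boundary of $I_j\times[0,T]$. Then $|w|\le C_1D\omega$ on $I_j\times[0,T]$.

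(b) Let $0\le a\le D$. Suppose that:

- $|g|\le D\omega$ on $J_j$, and $|w|\le D\omega$ at the nodes adjacent to $x_j$;
- $|u_0|\le(a+D\chi_j)\,\omega(0)$ on $J_j$;
- $g_j(t)\operatorname{sgn}w(x_j,t)\le-C_1D\omega(t)$ whenever $|w(x_j,t)|>a\omega(t)$.

Then $|w(x_j,t)|\le a\omega(t)$ on $[0,T]$.

*Proof.* By Assumption 2 and the maximum principle, there is $\psi\ge0$ that vanishes at the nodes and solves $-(\mathcal L+\mu)\psi=1$ on each cell.

For (b), let

$$W=(a+D\chi_j+CD\psi)\,\omega.$$

On each cell, $|(\mathcal L+\mu)(a+D\chi_j)|$ is bounded by a fixed multiple of $D$. We can therefore fix $C$ so that $W_t-\mathcal LW\ge D\omega$ on the cells of $J_j$. We then take $C_1$ so large that $\varepsilon[W_x]_{x_j}\le C_1D\omega$. By hypothesis, $W\ge|w|$ on $J_j$ at $t=0$, and at the adjacent nodes for all times.

The sources in (18) are bounded with values in the dual of $\{\varphi\in H^1:\varphi(1)=0\}$. So $w$ is a variational solution. Test the equation for $w-W$ with $p\zeta$, where $\zeta=(w-W)_+$ on $J_j$ and $\zeta=0$ elsewhere. This gives

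$$\frac12\frac d{dt}\int p\zeta^2\,dx\le\|\lambda\|\int p\zeta^2\,dx+\big(g_j+\varepsilon[W_x]_{x_j}\big)\,p(x_j)\,\zeta(x_j,t).$$

If $\zeta(x_j,t)>0$, then $w(x_j,t)>a\omega(t)$, so the last term is nonpositive. Gronwall's inequality yields $\zeta=0$. The same argument applies to $-w$. Since $W(x_j,t)=a\omega(t)$, this proves (b).

For (a), use $W=(D+CD\psi)\omega$ on $I_j$. There is no nodal term, and we enlarge $C_1$ if necessary. ∎

## VII. Global Stability in the Original Plant Variable

*Proof of Theorem 1.* We prove (a) and (b) together.

**Step 1: a slowly decaying envelope.** Define

$$\Theta(E)=E\prod_{j<N}\ell_j(E)\,\Gamma(S_j(E)),\qquad E(t)=\Theta^{-1}\big(\max\{\Theta(24R)e^{-\mu t},\Theta(24\bar d)\}\big).$$

Then $\Theta\in\mathcal K_\infty$, the function $E(t)$ is nonincreasing, and $E(0)=24\max\{R,\bar d\}$.

Let $Y$ be any of the functions $E$, $E\ell_j(E)$, or $E\,\Gamma(S_j(E))$. The quotient $\Theta/Y$ is nondecreasing, and $\Theta(E(s))\le e^{\mu(t-s)}\Theta(E(t))$ for $s\le t$. Therefore

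$$Y(E(s))\le e^{\mu(t-s)}\,Y(E(t))\qquad(s\le t).\tag{19}$$

In particular $E(t)\ge24\max\{Re^{-\mu t},\bar d\}$. Also $|z_j(0)|\le E(0)/12$.

**Step 2: the bootstrap hypothesis.** Suppose that $|z_j|\le E$ on $[0,T]$ for every $j$. By (19), $z^*\le E$.

The exogenous errors are at most $E/24$. In case (b) we have $|z_j|\le B_\nu$, and (10) adds at most another $E/24$. So the total errors satisfy $|d_j|\le E/12$.

Apply Lemma 3 with $\bar\kappa=1$, so that $\sigma_j^{\rm lo}=0$. On $[0,T]$ we obtain

$$\|q\|\le E/6,\qquad |z_j-w(x_j,\cdot)|\le E/4,\qquad |w|\le3E\ \text{ at every node}.\tag{20}$$

**Step 3: induction from the outlet to the input.** We show that

$$\|u(t)\|_{x_j}\le m_j(E(t))\,E(t)\quad\text{on }[0,T]\tag{21}$$

for $j=0,\dots,N$, and along the way that $|z_j|\le\frac34E$ for $j<N$. For $j=0$, (21) follows from $u(0,t)=z_0-d_0$.

Assume (21) for some $j<N$. By Assumption 1 and (13), both $|f|$ and $|g|$ are at most $\ell_j(E)E$, the latter on $[0,x_{j+1}]$. This is where strict feedback is used: the sources on *both* sides of $x_j$ are bounded before the gain $\kappa_j$ enters.

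Fix $t\le T$, and set

$$\omega(s)=e^{\mu(t-s)},\qquad D=\ell_j(E(t))E(t),\qquad a=E(t)/2.$$

By (19) and (20), the following hold on the time interval $[0,t]$:

- $|f|\le D\omega$, and $|g|\le D\omega$ on $[0,x_{j+1}]$;
- $|w|\le D\omega$ at all nodes;
- $\|u_0\|\le a\omega(0)$.

Suppose $|w(x_j,s)|>a\omega(s)$ for some $s\le t$. By (19) and (20), $z_j(s)$ has the sign of $w(x_j,s)$, and

$$|z_j(s)|\ge E(t)\omega(s)/4\ge E(t)/4.$$

Hence $\kappa_j(s)\ge4(C_1+1)\ell_j(E(t))$, and

$$g_j(s)\operatorname{sgn}w(x_j,s)\le-(C_1+1)D\omega(s)+D\omega(s)=-C_1D\omega(s).$$

Lemma 4(b) now gives

$$|w(x_j,t)|\le E(t)/2,\qquad\text{and so}\qquad |z_j(t)|\le\tfrac34E(t).\tag{22}$$

Lemma 4(a) gives $|w(x,t)|\le C_1D$ on $I_j$. On that cell, only the stages $i\le j$ contribute to $r$. By Lemma 1 and (19),

$$|r(x,t)|\le\sum_{i\le j}\int_{(t-\tau_0)_+}^t\Gamma(S_i(E(s)))E(s)\,ds\le3\sum_{i\le j}\Gamma(S_i(E(t)))E(t).$$

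Since $u=w+q+r$, the definition of $m_{j+1}$ gives (21) for $j+1$.

**Step 4: conclusion.** The bound (22) strictly improves the hypothesis of Step 2. By continuity, that hypothesis holds on the whole maximal interval of existence. Then $u$, $z_j$ and $\kappa_j$ are bounded, and Lemma 2 shows that the solution is global.

Every factor $\ell_j$ and $\Gamma(S_j)$ in $\Theta$ is at least $1$, so $(m_N(E)+1)E\le C\,\Theta(E)$. This gives the first estimate in (14), with $\alpha(R)=C\,\Theta(24R)$.

Finally $r(0,t)=0$, so (20) and (22) give $|u(0,t)|\le\frac23E(0)=16\max\{R,\bar d\}$. ∎

**Remark 1** *[Nonzero controller memory].* A bounded initial memory $z_j|_{[-\tau_0,0)}$ contributes continuous terms to (5), (6). These terms vanish for $t\ge\tau_0$ and are bounded by a $\mathcal K_\infty$ function of the size of the memory. They can be counted among the $d_j$. So (14) gives global asymptotic stability of the full state of plant and controller.

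## VIII. Scheduling Without a Growth Bound

The schedules (13) use $\rho$. A time-varying schedule removes this requirement. Keep (7), with $z_j=u(x_j,t)-r(x_j,t)$ and $U=r(1,t)$. Choose any $E_0>\max_{j<N}|u_0(x_j)|$; such a number is available from the sensors at $t=0$. Set

$$\kappa_j(t)=\exp\frac1{1-e^{\mu t}|z_j(t)|/E_0}.\tag{23}$$

**Theorem 3** *[One controller for all growth bounds].* Let Assumption 2 hold, with $d_j=0$. Let $(F,f)$ satisfy Assumption 1 on the given mesh for some unknown $\rho$. Under (23), the solution is global and the gains are bounded. Moreover,

$$|u(0,t)|<E_0e^{-\mu t},\qquad \|u(t)\|\le Me^{-\mu t},$$

where $M$ depends on the plant, $u_0$ and $E_0$.

*Proof.* Let $\omega=e^{-\mu t}$. On the maximal interval of existence, $|z_j|<E_0\omega$ for all $j$. Write $O(\omega)$ for a bound by a constant times $\omega$ on that whole interval. We prove by induction on $j$ that $\kappa_0,\dots,\kappa_{j-1}$ are bounded and $\|u\|_{x_j}=O(\omega)$. For $j=0$ this holds because $u(0,t)=z_0(t)$.

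Assume the claim for some $j<N$. Apply Lemma 3 with $\bar\kappa=\eta^{-3}$, where $0<\eta\le1/6$. Then $\|q\|\le\eta E_0\omega$.

By Assumption 1, there is $D\ge2E_0+\|u_0\|$, independent of $\eta$, such that $|f|\le D\omega$ and $|g|\le D\omega$ on $[0,x_{j+1}]$. Also $|w|\le D\omega$ at the nodes.

Fix $a_0$ with $|u_0(x_j)|<a_0<E_0$. Since $u_0$ is continuous, we may enlarge $D$ so that $|u_0|\le a_0+D\chi_j$. Put $a=(1-2\eta)E_0$, which exceeds $a_0$ for small $\eta$.

Suppose $|w(x_j,t)|>a\omega$. Then $z_j$ has the same sign, and $|z_j|>(1-3\eta)E_0\omega$. So $\kappa_j\ge e^{1/(3\eta)}\ge\bar\kappa$ for small $\eta$. With (16),

$$g_j\operatorname{sgn}w(x_j,t)\le-\Big(\tfrac12E_0e^{1/(3\eta)}-3AE_0\eta^{-15}-D\Big)\omega\le-C_1D\omega,$$

provided $\eta$ is small enough. Fix such an $\eta$.

Lemma 4(b) gives $|z_j|\le(1-\eta)E_0\omega$, and hence $\kappa_j\le e^{1/\eta}$. By Lemma 1, $r=O(\omega)$ on $[0,x_{j+1}]$. By Lemma 4(a), $w=O(\omega)$ on $I_j$. This completes the induction, and Lemma 2 gives global existence. ∎

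## IX. Strictness and Diffusion Are Both Needed

*Proof of Theorem 2(a).* Choose $x_1>0$ so small that Assumption 2 holds on $(0,x_1)$ and

$$\frac{\varepsilon}{x_1^2}-\frac{3\|b\|}{2x_1}-2\Lambda\ge3\rho(72R),\qquad \frac{\varepsilon}{2x_1}\ge3\rho(72R).\tag{24}$$

On $[x_1,1]$, the function $x-\theta(x)$ has a positive minimum. Choose the remaining nodes with spacing below this minimum, and fine enough for Assumption 2. Then (2) holds for $j\ge1$. On $I_0$, $|F|\le\rho(\|u\|_{x_1})\|u\|_{x_1}$.

If $\theta$ vanishes near $0$, we can also arrange that $\theta=0$ on $I_0$. Then Assumption 1 holds and Theorem 1 applies.

In general, delete stage $0$ from (5)–(7), and start the recursion (13) at $m_1=2$. Then $r=0$ on $[0,x_1]$ and $z_1=u(x_1,\cdot)$. The case $u_0=0$ follows from uniqueness. Otherwise, run the proof of Theorem 1 on the stages $j\ge1$, with $\bar d=0$ and with $\|u_0\|$ in place of $R$. Note that $E\le24R$.

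That proof needs two new inputs: (21) for $j=1$, and the bound $|w(0,t)|\le3E$ in (20). Both follow from

$$\|u(t)\|_{x_1}\le2E(t),\tag{25}$$

which we now prove under the hypothesis of Step 2.

Suppose that $\|u\|_{x_1}\le3E$ on $[0,t]$. Then $|f|$ and $|F|$ are at most $3\rho(72R)E$, the latter on $I_0$. Consider

$$W(x,s)=E(t)e^{\mu(t-s)}\Big(2-\frac x{2x_1}-\frac{x^2}{2x_1^2}\Big).$$

By (19) and (24), $W_s-\mathcal LW\ge|F|$ on $I_0$ and $-\varepsilon W_x(0,s)\ge|f|$. Moreover, $W\ge|u|$ at $s=0$ and at $x=x_1$. Comparison gives (25) at time $t$. By continuity, (25) holds on all of $[0,T]$.

The induction now proceeds from $j=1$ and gives $\|u(t)\|\le C\,\Theta(24\|u_0\|)e^{-\mu t}$. Since $\Theta(E)/E$ is bounded on $(0,24R]$, the claim follows. ∎

*Proof of Theorem 2(b).* We have $\theta(x)\to x^*$ as $x\uparrow x^*$. So we can choose points $0<a_0<a_1<\dots<x^*$ and open intervals $Q_n\subset(a_n,a_{n+1})$ on which $\theta\ge a_n$.

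Let $T_n=1-2^{-n-1}$. Choose $\varphi_n\in C_c^\infty(Q_n)$ with $\varphi_n\ge0$ and $\int\varphi_n=1$. Choose a smooth $\vartheta_n\ge0$ that equals $1$ on $[0,T_n]$ and vanishes for $t\ge T_{n+1}$. With $\mathcal L^*$ the formal adjoint of $\mathcal L$, put

$$c_n=1+\sup_t\int_0^1|\vartheta_n'\varphi_n+\vartheta_n\mathcal L^*\varphi_n|\,dx.$$

Let $\Phi$ be piecewise linear, with $\Phi(0)=0$ and slope $\max_{1\le i\le n}(i+1)c_i$ on $[n-1,n]$. Then $\Phi$ is convex and increasing, and $\Phi(n)\ge(n+1)c_n$ for $n\ge1$. Take

$$F(u)(x)=\Phi(\|u\|_{\theta(x)}),\qquad \rho(m)=\Phi(m)/m,\qquad u_0\equiv c_0.$$

Suppose that some input gives a bounded solution on $0\le t\le1$. Let

$$Y_n=\int_0^{T_n}\|u(t)\|_{a_n}\,dt,$$

which is then a bounded sequence. Test the PDE with $\vartheta_n\varphi_n$. The input does not appear, and we get

$$c_0+\int_0^{T_n}\Phi(\|u(t)\|_{a_n})\,dt\le c_nY_{n+1}.$$

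By Jensen's inequality and convexity, the integral is at least $T_n\Phi(Y_n/T_n)\ge\Phi(Y_n)$. Thus $Y_1\ge1$, and $Y_n\ge n$ implies $Y_{n+1}\ge n+1$. This is a contradiction. ∎

The last result shows that Corollary 1 fails for the pure transport plant of [1]. It also shows that large inputs are unavoidable when the diffusion is small.

**Proposition 1** *[The role of diffusion].* In (15), let $\beta(x,\nu)=\nu$ and $u_0\equiv M>1$.

(a) For $\varepsilon=0$, with the condition at $x=0$ dropped, the outlet blows up at time $1/M$ for every input.

(b) If inputs $U_\varepsilon$ keep the solution bounded on $0\le t\le1$, then

$$\liminf_{\varepsilon\to0}\ \varepsilon\log\sup_{[0,1]}|U_\varepsilon|\ge\frac{(M-1)^2}{4M}.$$

*Proof.* Put $y=u(0,\cdot)$ and $P(t)=M+\int_0^ty^2$. For $\varepsilon=0$, the characteristics give $y=P$ for $t<1$. Hence $y=M/(1-Mt)$, which proves (a).

For $\varepsilon>0$, the function $u-P$ solves the homogeneous equation with zero initial value and boundary input $U_\varepsilon-P$. Fix $T\in(1/M,1)$, and let $a=(1-T)/(2\varepsilon T)$. The function

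$$Z=2e^{(\varepsilon a^2+a)t-a}\cosh(ax)$$

is a supersolution with $Z_x(0,t)=0$ and $Z(1,t)\ge1$. For $t\le T$,

$$Z(0,t)\le\varrho:=2e^{-(1-T)^2/(4\varepsilon T)}.$$

Let $\bar U=\sup_{[0,1]}|U_\varepsilon|$, and take $\varepsilon$ so small that $\varrho<1$. Since $P$ is nondecreasing, comparison gives

$$y\ge Q:=(1-\varrho)P-\varrho\bar U\quad\text{on }[0,T].$$

If $Q(0)>0$, then $Q'\ge(1-\varrho)Q^2$. Boundedness on $[0,T]$ therefore forces $Q(0)\le1/((1-\varrho)T)$. Thus $\varrho\bar U\ge M-1/T-o(1)$ as $\varepsilon\to0$. Take logarithms, and let $T\downarrow1/M$. ∎

## X. Conclusion

For parabolic PDEs in strict-feedback form, gain scheduling is a global design. Neither the growth of the nonlinearity nor the speed of the scheduling variable limits it. What matters is that diffusion carries the input to every node without dead time, and that each nonlinear source lies on the input side of the states that drive it. Removing either property can make blow-up unavoidable. It remains open how close a feedback can come to the lower bound on control effort in Proposition 1.
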